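\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bt}{\tilde\beta}
\newcommand{\bh}{\hat\beta}
\newcommand{\nl}{\mathcal{L}_n}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bib}{\par\noindent\hangindent 25pt}

\begin{document}
\title{\bf Dominating the Positive-Rule Stein Estimator\\ Under All Elliptically Contoured Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:} In the regression model $y=X\beta+\epsilon$ with elliptically contoured errors and $q\ge3$ suspected linear restrictions, the Stein-type estimator is known to improve on least squares, and its positive-rule version improves on it in turn. For every sample size $n\ge5$ we construct a single estimator that improves on the positive-rule estimator under all elliptical laws with finite variance. For the one remaining sample size, $n=4$, we prove that this is impossible: when the error density is unknown, the positive-rule estimator is generalized Bayes and admissible among all estimators. Both conclusions hold for every positive definite weight matrix in the loss.

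\vspace{9pt}\noindent{\it Key words and phrases:} Admissibility, Blyth's method, Elliptically contoured distribution, Positive-rule shrinkage estimator, Preliminary test estimator, Robust dominance.
\end{quotation}

\section{Introduction}
Shrinkage improves on least squares in multiple regression, and the improvement survives large departures from normality. We study how far such distribution-free improvement can be carried.

Let
\begin{equation}\label{model}
y=X\beta+\epsilon,\qquad \epsilon=\rho\,V^{1/2}U .
\end{equation}
Here $X$ is a known $n\times p$ matrix of rank $p<n$, $V$ is a known positive definite matrix, $U$ is uniform on the unit sphere of $\mathbb R^n$, and the radius $\rho>0$ is independent of $U$. This is the general elliptically contoured distribution (ECD) without an atom at the origin (Fang et al., 1990). The unknown scale is absorbed in $\rho$. We use three classes of error laws:
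\begin{enumerate}
\item[(a)] $\E$, all laws \eqref{model} with $E\rho^2<\infty$;
\item[(b)] $\E_d$, the members of $\E$ that have a Lebesgue density;
\item[(c)] $\E_0$, the members of $\E_d$ whose density is a finite linear combination, with coefficients of either sign, of $\mathcal N_n(0,\sigma^2V)$ densities.
\end{enumerate}
The last class consists of signed mixtures in the sense of Srivastava and Bilodeau (1989). An estimator \emph{dominates} another \emph{over a class} $\F$ if its risk is no larger for every $\beta$ and every law in $\F$, and is smaller at least once. An estimator that cannot be dominated is \emph{admissible over} $\F$.

Suppose it is suspected that $H\beta=h$, where $H$ is $q\times p$ of rank $q\ge3$. Arashi, Saleh and Tabatabaey (2012) compared five estimators in this setting, for signed mixtures of normal errors. Their main result, Theorem 4.1, is that the Stein-type estimator (SE) with a suitable constant dominates the generalized least squares (GLS) estimator. They also compare the SE with the positive-rule estimator (PRSE), which is the last step in their chain of uniform improvements. Dominance of the SE over GLS holds for all ECDs; see Cellier et al.\ (1989), Cellier and Fourdrinier (1995) and the survey of Brandwein and Strawderman (2012).

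Further improvements are of two kinds. The first takes the SE as its benchmark. The generalized Bayes estimator of Kubokawa (1991) dominates the SE under normality, and Maruyama (2003) extended this to unimodal spherical densities. Maruyama and Strawderman (2020, 2021) proved admissibility results for that estimator. Maruyama and Takemura (2025, 2026) give other smooth improvements in the normal case. The second kind takes the PRSE as its benchmark. For a normal mean with known variance, its inadmissibility follows from Brown (1971), and Shao and Strawderman (1994) found an explicit better estimator. Sugiura and Takagi (1996) treated the normal model with unknown covariance matrix. These two constructions are the closest to ours, and both rely on normality. We know of no earlier estimator that improves on the PRSE throughout the elliptical class.

Our object is to decide when such an estimator exists. With the usual shrinkage constant and any class $\E_0\subset\F\subset\E_d$, the answer is
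\begin{center}
\emph{the PRSE is inadmissible over $\F$ if and only if $n\ge5$.}
\end{center}
For $n\ge5$ the better estimator works over all of $\E$, with no mixture, unimodality or density assumption. Like the PRSE, it is a weighted average of the restricted and unrestricted estimators, with a weight that depends only on the $F$-statistic.

Section 2 introduces the estimators and derives the distribution theory. Section 3 computes the risks, and Section 4 states the dominance and admissibility results. Section 5 has closing comments, and the theorems are proved in the Appendix.

\section{Estimation and Test of Hypothesis}
Put $m=n-p$, $C=X'V^{-1}X$ and $V_1=(HC^{-1}H')^{-1}$. The GLS and restricted estimators are
\[
\bt=C^{-1}X'V^{-1}y,\qquad \bh=\bt-C^{-1}H'V_1(H\bt-h).
\]
With $mS^2=(y-X\bt)'V^{-1}(y-X\bt)$, the $F$-statistic for $H_0:H\beta=h$ and its beta transform are
\[
\nl=\frac{(H\bt-h)'V_1(H\bt-h)}{qS^2},\qquad T=\frac{q\nl}{m+q\nl}.
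\]
Each function $k$ on $(0,1)$ defines an estimator
\begin{equation}
\bh_k=\bh+k(T)(\bt-\bh).
\end{equation}
The preliminary test estimator $\bh^{PT}$ has weight $I(\nl\ge F_\alpha)$, where $F_\alpha$ is the critical value at level $\alpha$. For $d>0$, the SE $\bh^S$ has weight $1-d/\nl$ and the PRSE $\bh^{S+}$ has weight $(1-d/\nl)_+$. The usual constant is
\begin{equation}
d_0=\frac{(q-2)m}{q(m+2)} .
\end{equation}
We write $a=qd/m$, so that $d_0$ corresponds to $a_0=(q-2)/(m+2)$. The weight of the PRSE then satisfies
\begin{equation}\label{kplus}
t\,k(t)=\frac{(t-t_0)_+}{1-t_0},\qquad t_0=\frac a{1+a}.
\end{equation}

Fix $\beta_0$ with $H\beta_0=h$. Choose an orthonormal basis of $\mathbb R^n$ in blocks of sizes $q$, $p-q$ and $m$. The first two blocks span the columns of $V^{-1/2}X$, and the second spans $V^{-1/2}X(\ker H)$. The coordinates of $V^{-1/2}(y-X\beta_0)$ are
\begin{equation}\label{canon}
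(z_1,z_2,z_3)\overset{d}{=}(\theta,\theta_2,0)+\rho U,
\end{equation}
where $\|\theta\|^2=(H\beta-h)'V_1(H\beta-h)$. In these coordinates $T=\|z_1\|^2/(\|z_1\|^2+\|z_3\|^2)$, and $\bh_k$ estimates $(\theta,\theta_2)$ by $(k(T)z_1,z_2)$. The norm $\|b\|_C^2=b'Cb$ becomes the Euclidean norm.

Every ECD is a mixture of laws with constant radius, so we condition on $\rho$. Let $e$ denote the first $q$ coordinates of a uniform point on the unit sphere of $\mathbb R^p$, and let
\[
w(t)=\frac{t^{q/2-1}(1-t)^{m/2-1}}{\mathrm B(q/2,m/2)\,E\|e\|^m}.
\]

\begin{thm}\label{law}
Let $p\ge3$, $1\le q\le p$, $\rho=1$ and $\lambda=\|\theta\|^2$. For $0<t<1$ put
\begin{equation}\label{rv}
r=\{1-\lambda(1-t)\}_+^{1/2},\qquad v=\sqrt t\,\theta+re .
\end{equation}
Then, for every Borel function $\Phi\ge0$,
\[
E\,\Phi(T,z_1)=\int_0^1w(t)\,r^{p-2}\,E\big[\|v\|^m\,\Phi(t,\sqrt t\,v)\big]\,dt .
\]
\end{thm}
The proof is in the Appendix. Note that $T\ge1-1/\lambda$. A change in $k$ on a set bounded away from $1$ therefore affects the conditional risk only for $\lambda$ in a bounded interval.

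\section{Quadratic Risk of the Estimators}
For a positive definite matrix $W$, the risk of an estimator $\beta^*$ is
\[
R_W(\beta^*;\beta)=E\|\beta^*-\beta\|_W^2=E(\beta^*-\beta)'W(\beta^*-\beta).
\]
We write $R=R_C$ and return to general $W$ in Corollary \ref{main}. With $r$ and $v$ as in \eqref{rv}, define
\[
A_\lambda(t)=r^{p-2}E\|v\|^{m+2},\qquad B_\lambda(t)=r^{p-2}E\big[\|v\|^m\sqrt t\,\theta'v\big].
\]
Both are continuous in $(\lambda,t)\in[0,\infty)\times[0,1]$. By \eqref{canon} and Theorem \ref{law},
\begin{align}
R(\bh_k;\beta)&=E\Big[\rho^2\Big\{\frac{p-q}n+\R_k\big(\|\theta\|^2/\rho^2\big)\Big\}\Big],\label{mix}\\
\R_k(\lambda)&=\lambda+\int_0^1w(t)\{t\,k(t)^2A_\lambda(t)-2k(t)B_\lambda(t)\}\,dt .\label{risk}
\end{align}
The odd map $\Psi(v)=\|v\|^mv$ is the gradient of a strictly convex function. Since $e$ is symmetric,
$2E\,\theta'\Psi(v)=E\,\theta'\{\Psi(re+\sqrt t\theta)-\Psi(re-\sqrt t\theta)\}$. Hence
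\begin{equation}\label{Bpos}
B_\lambda(t)\ge0,\quad\text{with strict inequality when }\lambda,t,r>0 .
\end{equation}

For the SE we recall the known identity (Cellier and Fourdrinier, 1995; Brandwein and Strawderman, 2012, Theorem 4.3)
\begin{equation}\label{stein}
R(\bt;\beta)-R(\bh^S;\beta)=a(2a_0-a)\,E\frac{\|z_3\|^4}{\|z_1\|^2}.
\end{equation}
For $q\ge3$ it holds over $\E$, with a finite expectation. Indeed, given $\rho$, the density of $(z_1,z_2)$ is proportional to $\|z_3\|^{m-2}$, and integration by parts in $z_1$ gives $E[\|z_3\|^2(z_1-\theta)'z_1/\|z_1\|^2]=a_0E[\|z_3\|^4/\|z_1\|^2]$.

Now let $k:(0,1)\to[0,1]$ be any Borel weight that vanishes on an interval $(0,t_0)$. Suppose $k$ is continuous and positive on $J=[t_1,t_1+2\ell]\subset(t_0,1)$, where $\ell>0$. Let $J_1$ and $J_2$ be the left and right halves of $J$, and put
\[
\lambda_0=\frac1{1-t_0},\qquad \kappa(t)=t\,k(t),\qquad D_\lambda(t)=\frac{B_\lambda(t)}{\kappa(t)}-A_\lambda(t)\quad(t\in J).
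\]
For constants $\tau,L>0$ we perturb $k$ in the direction
\begin{equation}\label{phi}
\phi(t)=L\,I(t<t_0)+\frac{I(t\in J_2)-(1+\tau)I(t\in J_1)}{w(t)\kappa(t)} .
\end{equation}
The idea of adding a small sign-changing term to the positive-part rule is due to Shao and Strawderman (1994). From \eqref{risk},
\begin{equation}\label{diff}
\R_k(\lambda)-\R_{k+\eta\phi}(\lambda)=2\eta\{LP(\lambda)+N(\lambda)\}-\eta^2Q(\lambda),
\end{equation}
where
\begin{gather*}
P(\lambda)=\int_0^{t_0}wB_\lambda\,dt,\qquad Q(\lambda)=\int_0^1t\,w\,\phi^2A_\lambda\,dt,\\
N(\lambda)=\int_{J_2}D_\lambda\,dt-(1+\tau)\int_{J_1}D_\lambda\,dt .
\end{gather*}
Given $\tau$, we choose in turn
\begin{equation}\label{const}
L=1+\sup_{0<\lambda<\lambda_0}\frac{\{-N(\lambda)\}_+}{P(\lambda)},\qquad
\eta_0=\inf_{\lambda:\,Q(\lambda)>0}\frac{LP(\lambda)+N(\lambda)}{Q(\lambda)} .
\end{equation}
The set $\{Q>0\}$ is the bounded interval $0\le\lambda<1/(1-t_1-2\ell)$.

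\begin{lem}\label{pert}
Suppose there are $\mu,\tau>0$ such that, for all $\lambda\ge\lambda_0$,
\begin{equation}\label{cond}
D_\lambda\ge\mu A_\lambda\ \text{ on }J,\qquad D_\lambda(t+\ell)\ge(1+2\tau)D_\lambda(t)\ \text{ for }t\in J_1 .
\end{equation}
Then $L<\infty$ and $\eta_0>0$. For $0<\eta\le\eta_0$, every $\beta$ and every law in $\E$,
\[
R(\bh_{k+\eta\phi};\beta)\le R(\bh_k;\beta)-E\|\bh_{k+\eta\phi}-\bh_k\|_C^2 .
\]
The last expectation is positive under $H_0$. It is positive for all $\beta$ when $\rho$ is unbounded.
\end{lem}
\begin{proof}
Let $\lambda\ge\lambda_0$ and $N_i=\int_{J_i}D_\lambda\,dt$. By \eqref{cond}, $0\le N_1\le N_2/(1+2\tau)$, so
\begin{equation}\label{Nlow}
N(\lambda)\ge\frac\tau{1+2\tau}N_2\ge\frac{\tau\mu}{2(1+2\tau)}\int_JA_\lambda\,dt .
\end{equation}
In particular $N(\lambda_0)>0$. At $\lambda=0$ we have $B_0=0$ and $A_0=E\|e\|^{m+2}$, so $N(0)=\tau\ell E\|e\|^{m+2}>0$. Since $N$ is continuous, $(-N)_+$ vanishes near both ends of $[0,\lambda_0]$. The function $P$ is continuous, and it is positive on $(0,\lambda_0)$ by \eqref{Bpos}. Thus $L<\infty$.

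On $[0,\lambda_0]$ we have $LP+N\ge P+N_+>0$, and $Q$ is continuous. The ratio defining $\eta_0$ is therefore bounded away from zero there. For $\lambda\ge\lambda_0$, $A_\lambda$ vanishes on $(0,t_0)$, so $Q(\lambda)\le\sup_J(tw\phi^2)\int_JA_\lambda\,dt$. With \eqref{Nlow} this gives $\eta_0>0$.

For $\eta\le\eta_0$, the difference \eqref{diff} is at least $\eta^2Q(\lambda)$, which is the mean squared distance between the two estimators when $\rho=1$. Now average over $\rho$ as in \eqref{mix}. The resulting bound is positive whenever $\rho^2>(1-t_1-2\ell)\|\theta\|^2$ has positive probability.
\end{proof}

\section{Comparison}
Let $q\ge3$. By \eqref{stein}, the SE is at least as good as $\bt$ exactly when $0<d\le2d_0$, and $d_0$ is the best constant. By \eqref{risk} and \eqref{Bpos}, replacing a negative weight by zero cannot increase the risk. This recovers the known chain
\begin{equation}\label{chain}
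R(\bh^{S+};\beta)\le R(\bh^S;\beta)\le R(\bt;\beta),\qquad 0<d\le2d_0 .
\end{equation}
\begin{rem}
Theorem 4.1 of Arashi et al.\ (2012) is printed with the range $0<d\le2m/(m+2)$ and the optimum $m/(m+2)$. Identity \eqref{stein} shows that both need the factor $(q-2)/q$. That factor is present in their definition of the SE.
\end{rem}

We now extend \eqref{chain} to the left. Let $k$ be the weight \eqref{kplus} of the PRSE, and define an interval $\mathcal I$ in the following three cases:
\begin{enumerate}
\item[(i)] if $p\ge5$ and $d>0$, let $\mathcal I=(0,\frac16)$;
\item[(ii)] if $p=4$ and $0<d\le2d_0$, let $\mathcal I=(0,\frac1{30})$;
\item[(iii)] if $p=3$, $m\ge2$ and $0<a<\frac{m-1}{m+1}$, let $\mathcal I=(\frac a{2m-2},\frac{1-a}4)$.
\end{enumerate}
Take any $\kappa_1<\kappa_2$ in $\mathcal I$, and set
\[
J=\{t:\kappa_1\le\kappa(t)\le\kappa_2\},\qquad \tau=\frac{\kappa_2-\kappa_1}4\min_{\kappa_1\le\kappa\le\kappa_2}\Lambda(\kappa).
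\]
Here
\begin{equation}\label{Lambda}
\Lambda(\kappa)=\frac{p-4}{2\kappa}+\min\Big\{\zeta_m,\ \zeta_{m+2}-\frac2{1-2\kappa}\Big\},
\end{equation}
where $\zeta_j=j/(a+2\kappa)$ if $p=q$ and $j\ge2$, and $\zeta_j=j/(2a+2\kappa)$ otherwise. With $\phi$ and $\eta_0$ from \eqref{phi} and \eqref{const}, the new estimator is
\begin{equation}\label{new}
\bh^{S++}=\bh^{S+}+\eta\,\phi(T)(\bt-\bh),\qquad 0<\eta\le\eta_0 .
\end{equation}
All its constants can be chosen from $(n,p,q,d)$ alone. For small $\eta$ it is a convex combination of $\bh$ and $\bt$.

\begin{thm}\label{dom}
Let $q\ge3$. In each of the cases (i)--(iii) we have $\tau>0$, $L<\infty$ and $\eta_0>0$. For every $\beta$ and every error law in $\E$,
\[
R(\bh^{S++};\beta)\le R(\bh^{S+};\beta)-E\|\bh^{S++}-\bh^{S+}\|_C^2 .
\]
Under $H_0$ the improvement is strict for every such law. It is strict for all $\beta$ when the errors are unbounded, as normal and Student errors are.
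\end{thm}
The proof is in the Appendix. For $n\ge6$ the three cases cover the whole range $0<d\le2d_0$, because $2/(m+2)<(m-1)/(m+1)$ when $m\ge3$. For $n=5$ they cover that range if $p=4$, and they cover $0<d<4d_0/3$ if $p=3$. So $d_0$ is covered whenever $n\ge5$. The only other possibility is $n=4$ with $p=q=3$, and there the conclusion is reversed.

\begin{thm}\label{adm}
Let $n=4$, $p=q=3$ and $d=d_0$. Suppose an estimator $\beta^*$ satisfies $R(\beta^*;\beta)\le R(\bh^{S+};\beta)$ for every $\beta$ and every error law in $\E_0$. Then $\beta^*=\bh^{S+}$ for Lebesgue almost every $y$.
\end{thm}
This too is proved in the Appendix. No equivariance or smoothness is required of $\beta^*$. The two theorems combine as follows.

\begin{cor}\label{main}
Let $3\le q\le p<n$, $d=d_0$ and $\E_0\subset\F\subset\E_d$. For every positive definite $W$, the PRSE is inadmissible over $\F$ under $R_W$ if and only if $n\ge5$. In that case it is dominated over all of $\E$ by
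\[
\bh^{S+}+c\,W^{-1}C(\bh^{S++}-\bh^{S+}),
\]
for any $c>0$ such that $W-cC$ is nonnegative definite.
\end{cor}
\begin{proof}
We use the device of Shinozaki (1975); see also Rao (1976). Let $W_1,W_2$ be positive definite with $cW_1\le W_2$. Then $cW_1W_2^{-1}W_1\le W_1$, so for all vectors $b$ and $\Delta$,
\[
\|b+cW_2^{-1}W_1\Delta\|_{W_2}^2-\|b\|_{W_2}^2\le c\,\{\|b+\Delta\|_{W_1}^2-\|b\|_{W_1}^2\}.
\]
Take $b=\bh^{S+}-\beta$. With $(W_1,W_2)=(C,W)$ the inequality carries Theorem \ref{dom} over to $R_W$. With $(W_1,W_2)=(W,C)$ it turns any improvement under $R_W$ into one under $R$, which Theorem \ref{adm} excludes when $n=4$.
\end{proof}

\begin{rem}
Admissibility is stated for laws with densities to exclude a triviality. When $\rho$ has an atom, an estimator can be improved by altering it on a single ellipsoid, which is a Lebesgue null set. The improvement in Theorem \ref{dom} is not of this kind, since under $H_0$ it is strict for every law.
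\end{rem}

Lemma \ref{pert} also applies to the preliminary test estimator, for which Sclove et al.\ (1972) gave an improvement under normality when $q\ge3$. Here one restriction is enough.

\begin{thm}\label{pte}
Let $p\ge3$, $1\le q\le p$ and $0<\alpha<1$. Then $\bh^{PT}$ is dominated over $\E$, under $R$, by an estimator $\bh^{PT}+\eta\phi(T)(\bt-\bh)$ with $\phi$ of the form \eqref{phi}.
\end{thm}

\section{Concluding Remarks}
The chain of distribution-free improvements on least squares continues past the PRSE for every $n\ge5$ and ends at the PRSE for $n=4$. The dimension enters through the factor $r^{p-2}$ in Theorem \ref{law}, which describes how the density of $T$ vanishes at the left end of its support. For $p\ge5$ it vanishes faster than the weight of the PRSE does at its corner, and the perturbation \eqref{phi} exploits the difference. For $p=3$ and $p=4$ the residual degrees of freedom also matter. When $n=4$, the corner is reproduced exactly by a prior on $\beta$ and the error radius.

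Theorem \ref{adm} concerns an unknown error law and does not exclude an improvement designed for one known law. We do not claim that the gain in Theorem \ref{dom} is numerically large, or that $\bh^{S++}$ is admissible. Within $0<d\le2d_0$, the cases left undecided are $d\ne d_0$ for $n=4$, and $d\ge4d_0/3$ for $(n,p)=(5,3)$.

\section{Appendix}
\noindent\textbf{Proof of Theorem \ref{law}}

We may take $\theta_2=0$. Let $(z_1,z_2,z_3)$ be normal with identity covariance matrix; we shall condition on its radius. With $s=\|z_3\|^2$, the density of $(z_1,z_2,s)$ is proportional to $s^{m/2-1}\exp(-\rho^2/2)$, where $\rho^2=\|z_1-\theta\|^2+\|z_2\|^2+s$. Substitute $z_1=\sqrt t\,v$ and $s=(1-t)\|v\|^2$. Then
\begin{gather*}
dz_1\,ds=t^{q/2-1}\|v\|^2\,dv\,dt,\\
\rho^2=\|v-\sqrt t\,\theta\|^2+\|z_2\|^2+(1-t)\|\theta\|^2 .
\end{gather*}
Write $(v-\sqrt t\,\theta,z_2)=r\bar e$ in polar coordinates on $\mathbb R^p$. For fixed $t$ we have $r^2=\rho^2-(1-t)\|\theta\|^2$ and $r^{p-1}dr=r^{p-2}\rho\,d\rho$. The density of $\rho$ is proportional to $\rho^{n-1}\exp(-\rho^2/2)$. Dividing by it gives, for almost every $\rho$,
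\[
E[\Phi(T,z_1)\mid\rho]=K\rho^{2-n}\int_0^1w(t)r^{p-2}E[\|v\|^m\Phi(t,\sqrt t\,v)]\,dt ,
\]
where $r=\{\rho^2-(1-t)\|\theta\|^2\}_+^{1/2}$ and $K$ depends only on $(n,p,q)$. Read the left side as an average over a sphere. For bounded continuous $\Phi$, both sides are continuous in $\rho$ by dominated convergence. So the identity holds at $\rho=1$ for such $\Phi$, and hence for all Borel $\Phi\ge0$. Taking $\theta=0$ and $\Phi=1$ shows that $K=1$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{dom}}

We first check that $\Lambda>0$ on $\mathcal I$, which gives $\tau>0$.
\begin{enumerate}
\item[(i)] Here $(p-4)/(2\kappa)>3>2/(1-2\kappa)$.
\item[(ii)] If $q=4$ then $a\le4/3$, and if $q=3$ then $2a\le4/3$. In both cases $\zeta_{m+2}\ge3/(4/3+2\kappa)$, which exceeds $2/(1-2\kappa)$ for $\kappa<1/30$.
\item[(iii)] Here $p=q$ and $m\ge2$. The bound $\kappa>a/(2m-2)$ gives $\zeta_m>1/(2\kappa)$. The bound $\kappa<(1-a)/4$ gives $\zeta_{m+2}-\zeta_m=2/(a+2\kappa)>2/(1-2\kappa)$. The interval $\mathcal I$ is nonempty because $a<(m-1)/(m+1)$.
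\end{enumerate}

It remains to verify \eqref{cond}. Fix $\lambda\ge\lambda_0$ and put $c=1-1/\lambda\ge t_0$, so that $r^2=\lambda(t-c)_+$. For $t\le c$ both $A_\lambda$ and $D_\lambda$ vanish. For $t>c$ write
\[
v=\sqrt\lambda\,\bar v,\qquad \bar v=\sqrt t\,\iota+\sqrt{t-c}\,e,\qquad \iota=\theta/\|\theta\| .
\]
Let $M_j(t)=E(\|\bar v\|^j\mid\|e\|)$. Since $2\sqrt t\,\iota'\bar v=\|\bar v\|^2+t-(t-c)\|e\|^2$,
\begin{equation}\label{Dform}
D_\lambda(t)=\lambda^{n/2}\,\frac{(t-c)^{p/2-1}}{2\kappa}\,
E\Big[\{t-(t-c)\|e\|^2\}M_m+(1-2\kappa)M_{m+2}\Big].
\end{equation}
The factor in braces is positive and nondecreasing in $t$, because $\|e\|\le1$. Also $\kappa\le\kappa_2<1/2$ on $J$. Dropping the first term gives the first part of \eqref{cond}, with $\mu=(1-2\kappa_2)/(2\kappa_2)$.

For the second part, regard $t=(1-t_0)(a+\kappa)$ as a function of $\kappa$. For $t>c$ the $M_j$ are smooth, since $\|\bar v\|\ge\sqrt t-\sqrt{t-c}>0$. We claim that
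\begin{equation}\label{Mj}
\frac{\partial}{\partial\kappa}\log M_j\ge\zeta_j,\qquad j\ge1 .
\end{equation}
The function $b\mapsto E(\|\iota+be\|^j\mid\|e\|)$ is even and convex, so it is nondecreasing for $b\ge0$. Taking $b=\sqrt{1-c/t}$ shows that $M_j/t^{j/2}$ is nondecreasing in $t$. This gives the lower bound $j/(2a+2\kappa)$.

If $p=q$, then $\|e\|=1$ and $\|\bar v\|^2=(2t-c)(1+b\,\iota'e)$, where now $b=\{1-c^2/(2t-c)^2\}^{1/2}$ increases with $t$. For $j\ge2$, the function $E(1+b\,\iota'e)^{j/2}$ is even and convex in $b\in[-1,1]$. Hence $M_j/(2t-c)^{j/2}$ is nondecreasing in $t$. As $2t-c\le(1-t_0)(a+2\kappa)$, we get the lower bound $j/(a+2\kappa)$. This proves \eqref{Mj}.

Finally, $t-c\le(1-t_0)\kappa$ gives
\[
\frac{\partial}{\partial\kappa}\log\frac{(t-c)^{p/2-1}}{\kappa}\ge\frac{p-4}{2\kappa}.
\]
Thus \eqref{Dform} is a mixture of positive terms, each with logarithmic derivative at least $\Lambda(\kappa)$. The same bound therefore holds for $D_\lambda$ on $J\cap(c,1)$. A shift of $t$ by $\ell$ is a shift of $\kappa$ by $(\kappa_2-\kappa_1)/2$. So for $t\in J_1$ with $t>c$,
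\[
D_\lambda(t+\ell)\ge\exp(2\tau)D_\lambda(t)\ge(1+2\tau)D_\lambda(t).
\]
For $t\le c$ this inequality is trivial. Lemma \ref{pert} completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{adm}}

Write the canonical observation as $z=(x,u)\in\mathbb R^3\times\mathbb R$. Put $s=u^2$, and let $\omega=\|x-\theta\|^2+s$ be the squared radius. Since $a_0=1/3$, the PRSE is
\[
\delta_0(z)=\Big(1-\frac s{3\|x\|^2}\Big)_+x .
\]
We have $\|\delta_0-x\|^2\le s/3$, and so $\|\delta_0-\theta\|^2\le4\omega$. Let $\Omega=\{z:0<s<3\|x\|^2\}$. Below, $K$ denotes an absolute constant that may change from line to line.

We exhibit a prior for $\delta_0$ and then apply the method of Blyth (1951). The logarithmic cut-offs follow Brown and Hwang (1982), and, for joint truncation of location and scale, Maruyama and Strawderman (2021).

\smallskip\noindent\emph{Step 1. The prior.}
Let $\gamma(c)=0$ for $c\le1/4$, and
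\[
\gamma(c)=\frac{\sqrt{c-1/4}}{2\pi^2}\;\frac{5c^2-3c+1}{c^3(1-c)^3},\qquad \tfrac14<c<1 .
\]
This function is locally absolutely continuous on $(-\infty,1)$, and on $(1/4,1)$
\begin{equation}\label{gprime}
\gamma'(c)=\frac{70c^4-84c^3+60c^2-22c+3}{8\pi^2\sqrt{c-1/4}\;c^4(1-c)^4}>0 .
\end{equation}
Indeed, ten times the numerator equals $7(10c^2-6c+1)^2+(208c^2-136c+23)$, and the last quadratic has negative discriminant.

Let $\nu$ be Lebesgue measure on $\mathbb R^3$ plus a unit mass at the origin. Define
\[
G(0,\omega)=\omega^{-2},\qquad G(\theta,\omega)=\|\theta\|^{-7}\gamma\big(1-\omega/\|\theta\|^2\big)\quad(\theta\ne0),
\]
and let $g=-\partial G/\partial\omega\ge0$. We claim that
\begin{equation}\label{Fform}
F(x,s):=\int G(\theta,\|x-\theta\|^2+s)\,\nu(d\theta)=
\begin{cases}\|z\|^{-4},&s\ge3\|x\|^2,\\ c_0\|x\|^{-1}s^{-3/2},&z\in\Omega,\end{cases}
\end{equation}
where $c_0=3\sqrt3/16$.

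Both sides are homogeneous of degree $-4$ in $z$, so take $\|z\|=1$ and put $t=\|x\|^2$. The inversion $\xi=\theta/\|\theta\|^2$ has $d\theta=\|\xi\|^{-6}d\xi$ and $1-\omega/\|\theta\|^2=t-\|\xi-x\|^2$. Thus
\[
F-1=\int_{\mathbb R^3}\|\xi\|\,\gamma(t-\|\xi-x\|^2)\,d\xi ,
\]
which is zero for $t\le1/4$. The average of $\|\xi\|$ over the sphere with centre $x$ and radius $r\le\|x\|$ is $\|x\|+r^2/(3\|x\|)$. So for $t>1/4$,
\[
F-1=\frac1{3\pi\sqrt t}\int_{1/4}^t\sqrt{(t-c)(c-1/4)}\;\frac{(4t-c)(5c^2-3c+1)}{c^3(1-c)^3}\,dc .
\]
The rational factor equals
\begin{equation}\label{pf}
\Big[\frac{4t}{c^3}-\frac1{c^2}+\frac{8t}c\Big]+\Big[\frac{3(4t-1)}{(1-c)^3}+\frac{8t+1}{(1-c)^2}+\frac{8t}{1-c}\Big].
\end{equation}
For $0<c_1<c_2$, the values of $\pi^{-1}\int_{c_1}^{c_2}\sqrt{(c_2-c)(c-c_1)}\,c^{-j}dc$ at $j=1,2,3$ are
\[
\frac{c_1+c_2}2-\sqrt{c_1c_2},\qquad \frac{c_1+c_2}{2\sqrt{c_1c_2}}-1,\qquad \frac{(c_2-c_1)^2}{8(c_1c_2)^{3/2}} .
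\]
Apply these on $[1/4,t]$ to the first bracket of \eqref{pf}, and on $[1-t,3/4]$ to the second. The two contributions to the integral are
\[
\pi\{1+t+4t^2-3\sqrt t\}\quad\text{and}\quad\pi\{3c_0(1-t)^{-3/2}-1-t-4t^2\}.
\]
Hence $F=c_0t^{-1/2}(1-t)^{-3/2}$, which proves \eqref{Fform}.

\smallskip\noindent\emph{Step 2. The posterior mean.}
Let $M(z)=\int g(\theta,\omega)\,\nu(d\theta)$. Let $E_z$ denote expectation under $\Pi_z(d\theta)=g(\theta,\omega)\nu(d\theta)/M(z)$. If $\theta\ne0$ and $g(\theta,\omega)>0$, then $\|x-\theta\|^2\le\omega\le\frac34\|\theta\|^2$, so
\begin{equation}\label{supp}
\|x\|/2\le\|\theta\|\le8\|x\| .
\end{equation}
Tonelli's theorem shows that $M$ is locally integrable on $\{s>0\}$ and that $M=-\partial F/\partial s$ a.e. By \eqref{supp}, $\int\|\theta-x\|g\,d\nu\le9\|x\|M$ is locally integrable as well. Fubini's theorem then gives $\nabla_xF=2\int(\theta-x)g\,d\nu$ a.e. From \eqref{Fform} we obtain, almost everywhere,
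\begin{equation}\label{bayes}
M>0,\qquad E_z\theta=\delta_0(z),\qquad M=\tfrac32c_0\|x\|^{-1}s^{-5/2}\ \text{ on }\Omega .
\end{equation}
Outside $\Omega$, $\Pi_z$ is the point mass at $0$. We ignore null sets of $z$ from now on. For $z\in\Omega$, \eqref{supp} implies that $\Pi_z$-almost surely
\begin{equation}\label{supp2}
s\le\omega\le48\|x\|^2,\qquad \|x\|^2/2\le\omega+\|\theta\|^2\le112\|x\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 3. A moment bound.}
We show that
\begin{equation}\label{mom}
E_z(\omega/s)^{9/4}\le K,\qquad z\in\Omega .
\end{equation}
Let $\mathcal B=\{\theta:\omega\le\|x\|^2/16\}$, a possibly empty ball centred at $x$. On $\mathcal B$ we have $\frac34\|x\|\le\|\theta\|\le\frac54\|x\|$ and $\omega/\|\theta\|^2\le1/9$. There
\begin{equation}\label{glocal}
g(\theta,\omega)=\|\theta\|^{-1}\omega^{-4}\,\psi(\omega/\|\theta\|^2),\qquad \psi(b)=b^4\gamma'(1-b),
\end{equation}
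and $\psi$ is smooth and positive on $[0,1/9]$ by \eqref{gprime}. Therefore
\[
\int_{\mathcal B}\omega^{9/4}g\,d\nu\le\frac K{\|x\|}\int_{\mathbb R^3}(s+\|\theta-x\|^2)^{-7/4}d\theta\le K\|x\|^{-1}s^{-1/4}.
\]
Off $\mathcal B$, \eqref{supp} gives $1-\omega/\|\theta\|^2\le1-2^{-10}$ for nonzero $\theta$ in the support. When $\|z\|=1$, the inversion of Step 1 turns $g\,d\theta$ into $\|\xi\|^3\gamma'(t-\|\xi-x\|^2)\,d\xi$, with $\|\xi\|\le2$. Hence $\int_{\mathcal B^c}g\,d\nu\le2+16\pi\gamma(1-2^{-10})$. By homogeneity this integral is at most $K\|x\|^{-6}$ for general $z$. With \eqref{supp2},
\[
\int_{\mathcal B^c}\omega^{9/4}g\,d\nu\le K\|x\|^{-3/2}\le K\|x\|^{-1}s^{-1/4}.
\]
Dividing by $Ms^{9/4}$ gives \eqref{mom}.

\smallskip\noindent\emph{Step 4. Truncating the prior.}
For $j\ge1$ put
\[
\chi_j(\theta,\omega)=\Big\{1-\frac1j\log\big(\omega^{-1}+\omega+\|\theta\|^2\big)\Big\}_+ ,
\]
so that $0\le\chi_j\uparrow1$. Define
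\[
b_j(z)=(E_z\chi_j^2)^{1/2},\qquad Y_j(z)=E_z[(\theta-\delta_0)\chi_j^2]/b_j(z),
\]
with $Y_j=0$ where $b_j=0$. By \eqref{bayes} and dominated convergence, $b_j\uparrow1$ and $Y_j\to0$ pointwise. We shall prove that
\begin{equation}\label{energy}
\sup_j\int\|Y_j\|^2M\,dz<\infty .
\end{equation}

Fix $z\in\Omega$. By \eqref{supp2}, $\chi_j$ differs from the constant $\{1-j^{-1}\log(s^{-1}+\|x\|^2)\}_+$ by at most $\{K+\log(\omega/s)\}/j$. Put $\bar\chi=E_z\chi_j\le b_j$ and $f=\chi_j^2-\bar\chi^2$. Then \eqref{mom} gives $E_z[(\omega/s)^2(\chi_j-\bar\chi)^2]\le K/j^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{fbound}
s\,E_z|f|\le E_z(\omega|f|)\le Ks\,b_j/j .
\end{equation}
Because $E_z\theta=\delta_0$,
\[
b_jY_j=(x-\delta_0)E_zf+E_z[(\theta-x)f].
\]
The first term has norm at most $Ksb_j/(j\|x\|)$, by \eqref{fbound}.

For the second term we use the reflection $\theta^*=2x-\theta$, which preserves $\omega$ and $\mathcal B$. Write $\Pi_z=\Pi^1+\Pi^2$, where $\Pi^1$ is the measure on $\mathcal B$ with density $\min\{g(\theta,\omega),g(\theta^*,\omega)\}/M$. On $\mathcal B$ we have $|\log(\|\theta^*\|/\|\theta\|)|\le K\sqrt\omega/\|x\|$. So, by \eqref{glocal} and the definition of $\chi_j$,
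\[
\frac{d\Pi^2}{d\Pi_z}\le\frac{K\sqrt\omega}{\|x\|},\qquad
|\chi_j(\theta,\omega)-\chi_j(\theta^*,\omega)|\le\frac{K\sqrt\omega}{j\|x\|}
\]
on $\mathcal B$. The first bound also holds off $\mathcal B$, where $\sqrt\omega>\|x\|/4$. Since $\|\theta-x\|\le\sqrt\omega$,
\[
\Big\|\int(\theta-x)f\,d\Pi^2\Big\|\le\frac K{\|x\|}E_z(\omega|f|).
\]
Since $\Pi^1$ is invariant under the reflection,
\begin{align*}
\Big\|\int(\theta-x)f\,d\Pi^1\Big\|
&=\frac12\Big\|\int(\theta-x)\{\chi_j^2(\theta,\omega)-\chi_j^2(\theta^*,\omega)\}\,d\Pi^1\Big\|\\
&\le\frac K{j\|x\|}E_z(\omega\chi_j).
\end{align*}
By \eqref{fbound}, \eqref{mom} and Cauchy--Schwarz, both are at most $Ksb_j/(j\|x\|)$. We conclude that
\begin{equation}\label{Y1}
\|Y_j\|\le\frac{Ks}{j\|x\|}.
\end{equation}
For very small $s$ we need a second bound. As $\chi_j>0$ forces $\omega>\exp(-j)$, Cauchy--Schwarz and \eqref{mom} give
\begin{equation}\label{Y2}
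\|Y_j\|^2\le4E_z[\omega\,I\{\omega>\exp(-j)\}]\le K\exp(5j/4)\,s^{9/4}.
\end{equation}

By \eqref{supp2}, $Y_j$ vanishes unless $z\in\Omega$ and $\exp(-j)/48\le\|x\|^2\le2\exp(j)$. So $\log\|x\|$ ranges over an interval of length at most $Kj$, and $s\le6\exp(j)$. After the direction of $x$ is integrated out, \eqref{bayes} gives
\[
M\,dz=K\,\frac{\|x\|^2}{s^2}\,\frac{d\|x\|}{\|x\|}\,\frac{ds}s\qquad\text{on }\Omega .
\]
Use \eqref{Y1} for $s\ge\exp(-10j)$ and \eqref{Y2} otherwise. Then
\[
\int\|Y_j\|^2M\,dz\le Kj\Big\{\frac{1}{j}+\exp(9j/4)\int_0^{\exp(-10j)}s^{-3/4}ds\Big\}\le K,
\]
which is \eqref{energy}.

\smallskip\noindent\emph{Step 5. Conclusion.}
Let $\delta=\delta_0+\Delta$ be the canonical form of $\beta^*$, and fix $\theta$. We claim that
\begin{equation}\label{allf}
\int\|\delta-\theta\|^2\varphi(\omega)\,dz\le\int\|\delta_0-\theta\|^2\varphi(\omega)\,dz
\end{equation}
for every Borel $\varphi\ge0$. It holds when $\varphi(\omega)=\exp(-\omega)\,\varpi(\exp(-\omega))$ and $\varpi$ is a polynomial positive on $[0,1]$, because such a $\varphi$ is proportional to a density in $\E_0$. Consider the finite measures $\|\delta-\theta\|^2\exp(-\omega)dz$ and $\|\delta_0-\theta\|^2\exp(-\omega)dz$, and their images on $[0,1]$ under $z\mapsto\exp(-\omega)$. By the Weierstrass theorem, the first image is at most the second. This proves \eqref{allf}.

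Take $\varphi=g(\theta,\cdot)\chi_j^2(\theta,\cdot)$ in \eqref{allf} and integrate with respect to $\nu$. The right side is at most
\[
K\exp(2j)\int_{\|\theta\|^2\le\exp(j)}G(\theta,\exp(-j))\,\nu(d\theta)<\infty .
\]
We may therefore expand the square and use Fubini's theorem, which gives
\begin{equation}\label{last}
\int b_j^2\|\Delta\|^2M\,dz\le2\int b_j\,\Delta'Y_j\,M\,dz ,
\end{equation}
with a finite left side. By Cauchy--Schwarz and \eqref{energy}, the left side is bounded in $j$. Monotone convergence then gives $\Delta\in L^2(M\,dz)$. The sequence $b_jY_j$ is bounded in $L^2(M\,dz)$ and tends to zero a.e., so it tends to zero weakly. Letting $j\to\infty$ in \eqref{last} yields $\int\|\Delta\|^2M\,dz=0$. Since $M>0$ a.e., $\Delta=0$ a.e. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{pte}}

Here $t_0=qF_\alpha/(m+qF_\alpha)$ and $\kappa(t)=t$ for $t\ge t_0$. With $c$, $\iota$ and $\bar v$ as in the proof of Theorem \ref{dom}, for $t>c\ge t_0$,
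\[
D_\lambda(t)=\lambda^{n/2}(t-c)^{p/2-1}\,E\big[\|\bar v\|^m\big(\iota'\bar v/\sqrt t-\|\bar v\|^2\big)\big].
\]
The expectation is a smooth function of $(t,b)$ near $(t_0,0)$, evaluated at $b=\sqrt{t-c}$. This function is even in $b$, and its value at $(t_0,0)$ is $t_0^{m/2}(1-t_0)>0$. So for $t_0\le c<t$ and $t$ close to $t_0$, the expectation is bounded away from zero and its total derivative in $t$ is bounded, uniformly in $c$. On any interval $J$ sufficiently close to $t_0$ we thus have $D_\lambda\ge\mu A_\lambda$ for some $\mu>0$. For $t\in J$ with $t>c$ we also have
\[
\frac{\partial}{\partial t}\log D_\lambda(t)\ge\frac{p-2}{2(t-t_0)}-O(1)\ge1 .
\]
Hence \eqref{cond} holds with $\tau=\ell/2$, and Lemma \ref{pert} applies. \qed

\section*{References}
\bib Arashi, M., Saleh, A. K. Md. E. and Tabatabaey, S. M. M. (2012). Regression model with elliptically contoured errors. arXiv:1203.4427.

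\bib Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\em Ann. Math. Statist.} {\bf22}, 22--42.

\bib Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. {\em Statist. Sci.} {\bf27}, 11--23.

\bib Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\em Ann. Math. Statist.} {\bf42}, 855--903.

\bib Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In {\em Statistical Decision Theory and Related Topics III}, Vol.~1, Academic Press, New York, 205--230.

\bib Cellier, D. and Fourdrinier, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model. {\em J. Multivariate Anal.} {\bf52}, 338--351.

\bib Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. {\em J. Multivariate Anal.} {\bf29}, 39--52.

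\bib Fang, K. T., Kotz, S. and Ng, K. W. (1990). {\em Symmetric Multivariate and Related Distributions}. Chapman and Hall, London.

\bib Kubokawa, T. (1991). An approach to improving the James--Stein estimator. {\em J. Multivariate Anal.} {\bf36}, 121--126.

\bib Maruyama, Y. (2003). A robust generalized Bayes estimator improving on the James--Stein estimator for spherically symmetric distributions. {\em Statist. Decisions} {\bf21}, 69--77.

\bib Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. {\em Ann. Statist.} {\bf48}, 1052--1071.

\bib Maruyama, Y. and Strawderman, W. E. (2021). On admissible estimation of a mean vector when the scale is unknown. arXiv:2102.12079.

\bib Maruyama, Y. and Takemura, A. (2025). A new perspective on dominating the James--Stein estimator. arXiv:2509.17504.

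\bib Maruyama, Y. and Takemura, A. (2026). Improving the James--Stein estimator via $q$-number shrinkage. arXiv:2609.39614.

\bib Rao, C. R. (1976). Estimation of parameters in a linear model. {\em Ann. Statist.} {\bf4}, 1023--1037.

\bib Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. {\em Ann. Math. Statist.} {\bf43}, 1481--1490.

\bib Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James--Stein positive-part estimator. {\em Ann. Statist.} {\bf22}, 1517--1538.

\bib Shinozaki, N. (1975). {\em A Study of Generalized Inverse of Matrix and Estimation with Quadratic Loss}. Ph.D. thesis, Keio University.

\bib Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical distributions. {\em J. Multivariate Anal.} {\bf28}, 247--259.

\bib Sugiura, N. and Takagi, Y. (1996). Dominating James--Stein positive-part estimator for normal mean with unknown covariance matrix. {\em Comm. Statist. Theory Methods} {\bf25}, 2875--2900.

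\end{document}
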